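\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\Real}{\mathrm{Re}\,}
\newcommand{\Dcon}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\ob}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sbb}{\boldsymbol{s}}
\newcommand{\tb}{\boldsymbol{t}}
\newcommand{\ubb}{\boldsymbol{u}}
\newcommand{\vbb}{\boldsymbol{v}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\aB}{\boldsymbol{A}}

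\title{A short proof of the central limit theorem for the integrated periodogram of a spatial point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Yang and Guan on the bias, variance, and asymptotic normality of the integrated periodogram of a stationary spatial point process. The limiting covariance is computed for arbitrary bounded tapers by dominated convergence. Applied to the restrictions of a taper to a fixed number of slabs, the same formula reduces the statistic to a sum of asymptotically independent terms. The argument needs a weaker mixing condition than the original one, and no integrability of the spectral densities. One assertion of the original theorem, the rate of the bias in dimension one, is false as stated. We give a counterexample and the sharp rate. All other assertions are proved under the original hypotheses or weaker ones.

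\vspace{0.5em}
\noindent{\it Keywords and phrases:} Bartlett's spectrum, cumulant measures, data tapering, quadratic forms, strong mixing.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many frequency domain statistics of a point pattern, including the Whittle likelihood and its derivatives, are built from weighted integrals of the periodogram. The spectrum and periodogram of a planar point process go back to \citet{bar64}, and \citet{raj23} computed moments of the tapered Fourier transform. The large sample theory of the integrated periodogram is due to \citet{yg24} (hereafter, YG). Their main result, Theorem 4.1, gives its bias and variance, and a central limit theorem (CLT) under $\alpha$-mixing and integrability of the cumulants up to order eight.

Related results have different hypotheses or aims. \citet{ros84} proved a CLT for spectral density estimates of a time series from strong mixing and finitely many moment conditions. \citet{tan26}, building on \citet{bri72}, proved a functional CLT for periodogram sums of Hawkes processes without mixing. They use bounds on the cumulants of every order, which the hypotheses of YG do not provide. \citet{dsy25} proved consistency of the smoothed periodogram for inhomogeneous processes. We know of no proof of YG's theorem other than the original one.

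The difficulty is that the integrated periodogram is a quadratic form, so it is not additive over subregions of the window. The proof in YG occupies their Appendices A and C--F. To find the variance, they truncate the kernel of the form, expand the taper in a Fourier series, and estimate the remainders using Fej\'er kernels. For the CLT, they divide the window into a growing number of cubes, remove the cross terms using mixing inequalities, and bound a fourth cumulant in the frequency domain.

We replace these steps by three observations.
\begin{itemize}
\item[(1)] The kernel is bounded and square integrable, and the reduced cumulant measures are finite. Dominated convergence therefore gives the limiting covariance of the forms built from \emph{any} two bounded tapers $g$ and $\tilde g$. It is a constant times $\int g^2\tilde g^2$ (Lemma \ref{lem:cov}).
\item[(2)] Since discontinuous tapers are allowed, this formula already shows that the form is asymptotically additive over a \emph{fixed} number of slabs. No cross term needs a separate estimate. Mixing is used once, between boxes whose distance is proportional to the side of the window.
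\item[(3)] The fourth moment on a slab is controlled by the Cauchy--Schwarz inequality in the spatial domain (Lemma \ref{lem:four}).
\end{itemize}

The tools are classical. Separating blocks by gaps is Bernstein's method, as used by \citet{ros56}. Slicing a random field in one direction is also standard; see \citet{nii13} for its use with Fourier transforms. Holding the number of blocks fixed is in the spirit of the limit theorems for asymptotically independent increments in \citet[Section 19]{bil68}. Variance calculations in the lag domain go back at least to \citet{par57}. The bias calculation for known intensity is the usual one for tapered data (\citealp{dk87,my09}), and we follow YG in first reducing to that case. Our contribution is the combination (1)--(3), together with a sharper bound for this reduction.

Section \ref{sec:spect} fixes the notation. Section \ref{sec:main} states the theorem, compares it with that of YG, and gives the counterexample in dimension one. The proofs are in the Appendix and use no result of YG. Apart from elementary analysis and probability, they rely on the moment formula (\ref{eq:moment}) and the mixing inequality (\ref{eq:VR}).

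\section{Spectral density functions and the periodogram} \label{sec:spect}

\subsection{Preliminaries}

We write $\|u\|_p$ for the norm in $L^p(\R^d)$, $\|Y\|_{\Ex,p}=(\Ex|Y|^p)^{1/p}$, and $\mathcal F(u)(\xb)=\int u(\ob)e^{i\xb^\top\ob}d\ob$. The volume of a set $S$ is $|S|$, and the total variation of a signed measure $\kappa$ is $|\kappa|$. The operations $\xb\cdot\yb$ and $\xb/\yb$ are coordinatewise.

Let $X$ be a simple point process on $\R^d$ with counting measure $N_X$ and product densities $\lambda_k$. Its cumulant intensities are the symmetric functions $\gamma_k$ determined by
\[
\lambda_k(\xb_1,\dots,\xb_k)=\sum_{P}\prod_{B\in P}\gamma_{\#B}(\xb_B),
\]
where $P$ runs over the partitions of $\{1,\dots,k\}$ and $\xb_B=(\xb_i)_{i\in B}$. Throughout, $X$ is fourth-order stationary, meaning that $\lambda_1,\dots,\lambda_4$ are translation invariant. Put $\lambda=\lambda_1$, $M(d\xb)=N_X(d\xb)-\lambda d\xb$, and $M(u)=\int u\,dM$.

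The complete cumulant measure $\kappa_r$, which accounts for coinciding points, is given by
\begin{equation} \label{eq:kappa}
\int u\,d\kappa_r=\sum_{\{B_1,\dots,B_k\}}\int u(\yb_{b(1)},\dots,\yb_{b(r)})\,\gamma_k(\yb_1,\dots,\yb_k)\,d\yb_1\cdots d\yb_k .
\end{equation}
The sum is over the partitions of $\{1,\dots,r\}$, and $B_{b(i)}$ is the block containing $i$. Suppose that $N_X$ has finite $r$th moments on bounded sets. For bounded measurable $u$ with bounded support, the relation between moments and cumulants (\citealp{ls59}; \citealp[Chapter 5]{dvj03}) reads
\begin{equation} \label{eq:moment}
\Ex\int u(\xb_1,\dots,\xb_r)\prod_{i=1}^r M(d\xb_i)=\sum_{P}\int u(\xb_1,\dots,\xb_r)\prod_{B\in P}\kappa_{\#B}(d\xb_B).
\end{equation}
Here $P$ runs over the partitions of $\{1,\dots,r\}$ \emph{without singletons}, because $M$ is centered.

\subsection{Spectral densities and the integrated periodogram}

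For $r\in\{2,4\}$, stationarity allows us to define the reduced measure $\kappa_{r,\red}$ by
\[
\int u\,d\kappa_r=\iint u(\xb+\sbb_1,\dots,\xb+\sbb_{r-1},\xb)\,d\xb\,\kappa_{r,\red}(d\sbb).
\]
When these measures are finite, the spectral densities of orders two and four are
\begin{align*}
f(\ob)&=(2\pi)^{-d}\int e^{-i\sbb^\top\ob}\kappa_{2,\red}(d\sbb),\\
f_4(\ob_1,\ob_2,\ob_3)&=(2\pi)^{-3d}\int e^{-i\sum_{j=1}^3\sbb_j^\top\ob_j}\kappa_{4,\red}(d\sbb).
\end{align*}
Both are bounded, and $f$ is even.

Let $U=[-1/2,1/2]^d$. The process is observed in the box $D_n=\aB\cdot U$, whose side lengths $\aB=(A_1,\dots,A_d)^\top$ depend on $n$. Let $\mathcal G$ be the class of bounded measurable real functions vanishing outside $U$, and write $g_n(\xb)=g(\xb/\aB)$ for $g\in\mathcal G$. The data taper is a non-negative $h\in\mathcal G$ with $H_{h,k}=\int h^k>0$. Set $a_n=\{(2\pi)^dH_{h,2}|D_n|\}^{-1/2}$ and
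\[
J_{h,n}(\ob)=a_n\int h_n(\xb)e^{-i\xb^\top\ob}M(d\xb),\qquad
c_{h,n}(\ob)=a_n\int h_n(\xb)e^{-i\xb^\top\ob}d\xb .
\]
By Plancherel's theorem, $|c_{h,n}|^2$ is an even probability density. Replacing $\lambda$ in $J_{h,n}$ by its estimator $\widehat\lambda_{h,n}=(H_{h,1}|D_n|)^{-1}\int h_n\,dN_X$ gives the feasible transform
\begin{equation} \label{eq:Jhat}
\widehat J_{h,n}=J_{h,n}-\Delta_nc_{h,n},\qquad
\Delta_n=\widehat\lambda_{h,n}-\lambda=\frac{M(h_n)}{H_{h,1}|D_n|}.
\end{equation}

Finally, fix a compact set $D\subset\R^d$ and a bounded measurable function $\phi:D\to\R$, extended by zero outside $D$. The spectral mean, the integrated periodogram, and its infeasible version are
\[
A(\phi)=\int\phi f,\qquad
\widehat A_{h,n}(\phi)=\int\phi\,|\widehat J_{h,n}|^2,\qquad
\widetilde A_{h,n}(\phi)=\int\phi\,|J_{h,n}|^2 .
\]

\section{Asymptotic properties of the integrated periodogram} \label{sec:main}

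\subsection{Assumptions}

The conditions on the window and the cumulants are those of YG. Below, $C$ denotes a finite constant that does not depend on $n$ and may change between occurrences.

\begin{assumption} \label{as:window}
As $n\to\infty$, $|D_n|\to\infty$ and $A_i/A_j=O(1)$ for all $i,j$.
\end{assumption}

\begin{assumption} \label{as:cum}
For a given $\ell\ge2$, the functions $\gamma_2,\dots,\gamma_\ell$ exist and
\[
\sup_{\xb_k}\int|\gamma_k(\xb_1,\dots,\xb_k)|\,d\xb_1\cdots d\xb_{k-1}<\infty,\qquad 2\le k\le\ell .
\]
\end{assumption}

Integrating out all variables except $\yb_{b(i)}$ in each term of (\ref{eq:kappa}) shows that, for every measurable $q\ge0$,
\begin{equation} \label{eq:marginal}
\int q(\xb_i)\,|\kappa_r|(d\xb_1\cdots d\xb_r)\le C\int q(\xb)\,d\xb,\qquad 1\le i\le r,\quad 2\le r\le\ell .
\end{equation}
In particular, $\kappa_{2,\red}$ is finite, and so is $\kappa_{4,\red}$ if $\ell\ge4$.

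Next, let $\alpha_{p,q}(k)$ be the supremum of $|\mathbb P(F_1\cap F_2)-\mathbb P(F_1)\mathbb P(F_2)|$ over events $F_i$ determined by $X\cap E_i$. Here $E_1$ and $E_2$ range over compact convex sets with $|E_1|\le p$ and $|E_2|\le q$ whose distance in the maximum norm is at least $k$. If $Z_1,Z_2$ are complex random variables determined by $X$ on two such sets and $|Z_i|\le1$, then
\begin{equation} \label{eq:VR}
|\Ex[Z_1Z_2]-\Ex[Z_1]\Ex[Z_2]|\le16\,\alpha_{p,q}(k)
\end{equation}
by the inequality of \citet{vr59}.

\begin{assumption} \label{as:mix}
For every $\delta>0$, $\alpha_{|D_n|,|D_n|}(\delta A_1)\to0$ as $n\to\infty$.
\end{assumption}

Smoothness is needed only for the bias.

\begin{assumption} \label{as:smooth}
The taper $h$ is continuously differentiable on $\R^d$, and $f$ has bounded second-order partial derivatives.
\end{assumption}

\subsection{Asymptotic results}

Define $\sigma^2=(2\pi)^d(H_{h,4}/H_{h,2}^2)(\Omega_1+\Omega_2)$, where
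\begin{align*}
\Omega_1&=\int_D\phi(\ob)\{\phi(\ob)+\phi(-\ob)\}f(\ob)^2d\ob,\\
\Omega_2&=\int_{D^2}\phi(\ob_1)\phi(\ob_2)f_4(\ob_1,-\ob_1,\ob_2)\,d\ob_1d\ob_2 .
\end{align*}

\begin{theorem}[Bias, variance, and CLT] \label{thm:main}
Let $X$ be fourth-order stationary and let Assumption \ref{as:window} hold.
\begin{itemize}
\item[(i)] Under Assumptions \ref{as:cum} (for $\ell=2$) and \ref{as:smooth},
\[
\Ex[\widehat A_{h,n}(\phi)]-A(\phi)=
\begin{cases}
O(|D_n|^{-2/d}),& d\ge2,\\
O(|D_n|^{-1}),& d=1.
\end{cases}
\]
For $d=1$, the rate $O(|D_n|^{-2})$ holds if $|\phi(\omega)|\le C|\omega|$, and in particular if $0\notin D$. The bias of $\widetilde A_{h,n}(\phi)$ is $O(|D_n|^{-2/d})$ for every $d$.
\item[(ii)] Under Assumption \ref{as:cum} (for $\ell=4$), $|D_n|\,\var(\widehat A_{h,n}(\phi))\to\sigma^2$.
\item[(iii)] Under Assumptions \ref{as:cum} (for $\ell=8$) and \ref{as:mix},
\[
|D_n|^{1/2}\big(\widehat A_{h,n}(\phi)-\Ex[\widehat A_{h,n}(\phi)]\big)\Dcon\mathcal N(0,\sigma^2).
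\]
If also $d\le3$ and Assumption \ref{as:smooth} holds, then
\[
|D_n|^{1/2}\big(\widehat A_{h,n}(\phi)-A(\phi)\big)\Dcon\mathcal N(0,\sigma^2).
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{remark}[Comparison of hypotheses]
In each part, the hypotheses of YG's Theorem 4.1 imply ours. For the CLT, YG assume that $\sup_p\alpha_{p,p}(k)/\max(p,1)=O(k^{-d-\varepsilon})$ for some $\varepsilon>2d$. Since $|D_n|\le CA_1^d$, any $\varepsilon>0$ already gives Assumption \ref{as:mix}. We do not need their $d+1$ derivatives of the taper, the integrability of $f-(2\pi)^{-d}\lambda$, or their integrability and smoothness conditions on $f_4$.
\end{remark}

\begin{remark}[The condition on $f_4$]
Removing the condition $f_4-(2\pi)^{-3d}\lambda\in L^1(\R^{3d})$ matters for applications. That condition makes $\kappa_{4,\red}-\lambda\delta_{\mathbf 0}$ absolutely continuous. By (\ref{eq:kappa}), however, the restriction of $\kappa_{4,\red}$ to the Lebesgue null set $\{(\sbb,\mathbf 0,\mathbf 0):\sbb\ne\mathbf 0\}$ is $\gamma_2(\sbb,\mathbf 0)d\sbb$. The condition can therefore hold only when $\gamma_2=0$ almost everywhere, that is, when $f$ is constant.
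\end{remark}

YG state the rate $O(|D_n|^{-2/d})$ for the bias of $\widehat A_{h,n}(\phi)$ in every dimension. They transfer it from $\widetilde A_{h,n}(\phi)$ by an approximation with error $o(|D_n|^{-1/2})$, which is too coarse for this purpose when $d\le3$. The next example satisfies their hypotheses. It shows that their rate fails for $d=1$ and that the rate in Theorem \ref{thm:main}(i) is sharp there. The variance and the CLT are not affected.

\begin{theorem}[The bias in dimension one] \label{thm:counter}
Let $X$ be a Poisson process on $\R$ with intensity $\lambda>0$, and let $\phi=1$ on $D=[-1,1]$. For every taper $h$, as $|D_n|\to\infty$,
\[
|D_n|\big(\Ex[\widehat A_{h,n}(\phi)]-A(\phi)\big)\to
\lambda\left(\frac{H_{h,2}}{H_{h,1}^2}-\frac{2H_{h,3}}{H_{h,1}H_{h,2}}\right)<0 .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:counter}. \end{proof}

\section{Concluding remarks and possible extensions}

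The proof separates the roles of the hypotheses. Cumulants up to order four give both the variance and the additivity over slabs. Mixing makes the slabs asymptotically independent, and smoothness controls the bias. Cumulants of orders five to eight enter only through Lemma \ref{lem:four}, and they need not be translation invariant. That lemma is thus the only step to replace if one seeks a weaker moment condition. We have kept $\phi$ fixed. Weights that vary with $n$, as in kernel spectral density estimation, would require a version of Lemma \ref{lem:cov} that is uniform in the kernel.

\begin{thebibliography}{99}

\bibitem[Bartlett(1964)]{bar64}
M.~S. Bartlett. The spectral analysis of two-dimensional point processes. \emph{Biometrika}, 51:299--311, 1964.

\bibitem[Billingsley(1968)]{bil68}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, New York, 1968.

\bibitem[Brillinger(1972)]{bri72}
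D.~R. Brillinger. The spectral analysis of stationary interval functions. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume 1, pages 483--513, 1972.

\bibitem[Dahlhaus and K\"unsch(1987)]{dk87}
R.~Dahlhaus and H.~K\"unsch. Edge effects and efficient parameter estimation for stationary random fields. \emph{Biometrika}, 74:877--882, 1987.

\bibitem[Daley and Vere-Jones(2003)]{dvj03}
D.~J. Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, volume I. Springer, New York, second edition, 2003.

\bibitem[Ding et~al.(2025)]{dsy25}
Q.-W. Ding, J.~Yang, and J.~Shin. Pseudo-spectra of multivariate inhomogeneous spatial point processes. arXiv:2502.09948, 2025.

\bibitem[Leonov and Shiryaev(1959)]{ls59}
V.~P. Leonov and A.~N. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 4:319--329, 1959.

\bibitem[Matsuda and Yajima(2009)]{my09}
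Y.~Matsuda and Y.~Yajima. Fourier analysis of irregularly spaced data on $\R^d$. \emph{J. R. Stat. Soc. Ser. B}, 71:191--217, 2009.

\bibitem[Niichel(2013)]{nii13}
R.~J. Niichel. A central limit theorem for periodograms under rho-prime mixing. arXiv:1307.7112, 2013.

\bibitem[Parzen(1957)]{par57}
E.~Parzen. On consistent estimates of the spectrum of a stationary time series. \emph{Ann. Math. Statist.}, 28:329--348, 1957.

\bibitem[Rajala et~al.(2023)]{raj23}
T.~A. Rajala, S.~C. Olhede, J.~P. Grainger, and D.~J. Murrell. What is the Fourier transform of a spatial point process? \emph{IEEE Trans. Inform. Theory}, 69:5219--5252, 2023.

\bibitem[Rosenblatt(1956)]{ros56}
M.~Rosenblatt. A central limit theorem and a strong mixing condition. \emph{Proc. Natl. Acad. Sci. USA}, 42:43--47, 1956.

\bibitem[Rosenblatt(1984)]{ros84}
M.~Rosenblatt. Asymptotic normality, strong mixing and spectral density estimates. \emph{Ann. Probab.}, 12:1167--1180, 1984.

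\bibitem[Tang et~al.(2026)]{tan26}
Y.~Tang, C.~Kresin, B.~Baeumer, and T.~Wang. Spectral analysis of multivariate stationary Hawkes processes. arXiv:2604.10376, 2026.

\bibitem[Volkonskii and Rozanov(1959)]{vr59}
V.~A. Volkonskii and Yu.~A. Rozanov. Some limit theorems for random functions. I. \emph{Theory Probab. Appl.}, 4:178--197, 1959.

\bibitem[Yang and Guan(2024)]{yg24}
J.~Yang and Y.~Guan. Fourier analysis of spatial point processes. arXiv:2401.06403, 2024. Numbering refers to the version of January 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

We take $n$ so large that $|D_n|\ge1$. By Assumption \ref{as:window}, every $A_j$ is of exact order $|D_n|^{1/d}$.

\subsection{Comparison of the feasible and infeasible statistics}

\begin{lemma} \label{lem:feasible}
Let $p\in\{1,2\}$ and let Assumption \ref{as:cum} hold for $\ell=2p$. Then
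\[
\|\widehat A_{h,n}(\phi)-\widetilde A_{h,n}(\phi)\|_{\Ex,p}\le C|D_n|^{-1}\|\phi c_{h,n}\|_2=O(|D_n|^{-1}).
\]
\end{lemma}

\begin{proof}
Let $u$ be real and bounded, with bounded support. H\"older's inequality and (\ref{eq:marginal}) give $\int\prod_{i=1}^r|u(\xb_i)|\,d|\kappa_r|\le C\|u\|_r^r$ for $2\le r\le2p$. Hence, by (\ref{eq:moment}),
\begin{equation} \label{eq:linear}
\|M(u)\|_{\Ex,2p}\le C(\|u\|_2+\|u\|_\infty).
\end{equation}
In particular, $\|\Delta_n\|_{\Ex,2p}\le C|D_n|^{-1/2}$. Expanding the squared modulus of (\ref{eq:Jhat}) gives
\[
\widehat A_{h,n}(\phi)-\widetilde A_{h,n}(\phi)=\Delta_n^2\int\phi|c_{h,n}|^2-2\Delta_nM(u_n),
\qquad u_n=a_nh_n\Real\mathcal F(\phi c_{h,n}).
\]
The integral is at most $\|\phi c_{h,n}\|_2$ in absolute value, since $\|c_{h,n}\|_2=1$. Plancherel's theorem and the Cauchy--Schwarz inequality on $D$ give
\[
\|u_n\|_2+\|u_n\|_\infty\le C|D_n|^{-1/2}\|\phi c_{h,n}\|_2 .
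\]
Now apply (\ref{eq:linear}) to $u_n$ and use $\|YZ\|_{\Ex,p}\le\|Y\|_{\Ex,2p}\|Z\|_{\Ex,2p}$ on both terms. Finally, $\|\phi c_{h,n}\|_2\le\|\phi\|_\infty$.
\end{proof}

\subsection{Proof of the bias bound}

Plancherel's theorem gives
\[
a_n^2\int h_n(\xb+\sbb)h_n(\xb)\,d\xb=(2\pi)^{-d}\int|c_{h,n}(\bxi)|^2e^{i\sbb^\top\bxi}d\bxi .
\]
Integrating against $e^{-i\sbb^\top\ob}\kappa_{2,\red}(d\sbb)$, which is a finite measure, we obtain
\[
\Ex|J_{h,n}(\ob)|^2=\int f(\ob-\bxi)|c_{h,n}(\bxi)|^2d\bxi .
\]
By Assumption \ref{as:smooth}, $|f(\ob+\bxi)+f(\ob-\bxi)-2f(\ob)|\le C\|\bxi\|^2$. Since $|c_{h,n}|^2$ is an even probability density, $|\Ex|J_{h,n}(\ob)|^2-f(\ob)|$ is bounded, uniformly in $\ob$, by a constant times
\begin{equation} \label{eq:second}
\int\|\bxi\|^2|c_{h,n}(\bxi)|^2d\bxi=H_{h,2}^{-1}\sum_{j=1}^dA_j^{-2}\|\partial_jh\|_2^2=O(|D_n|^{-2/d}).
\end{equation}
The identity here is Plancherel's theorem for $\partial_jh_n$. Thus $\widetilde A_{h,n}(\phi)$ has bias $O(|D_n|^{-2/d})$.

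By Lemma \ref{lem:feasible} with $p=1$, passing to $\widehat A_{h,n}(\phi)$ adds $O(|D_n|^{-1})$, which is $O(|D_n|^{-2/d})$ when $d\ge2$. If $d=1$ and $|\phi(\omega)|\le C|\omega|$, then (\ref{eq:second}) gives $\|\phi c_{h,n}\|_2=O(|D_n|^{-1})$, and the added term is $O(|D_n|^{-2})$. This proves (i). \hfill$\Box$

\subsection{Proof of the variance formula}

Let $\phi_e(\ob)=\{\phi(\ob)+\phi(-\ob)\}/2$ and $K=\mathcal F(\phi_e)$. The kernel $K$ is real, even, bounded, and square integrable. For $g\in\mathcal G$, define the centered quadratic form
\[
Q_n(g)=|D_n|^{-1/2}\iint K(\xb-\yb)g_n(\xb)g_n(\yb)\{M(d\xb)M(d\yb)-\kappa_2(d\xb\,d\yb)\}.
\]
Since $|J_{h,n}|^2$ is even,
\begin{equation} \label{eq:AQ}
|D_n|^{1/2}\big(\widetilde A_{h,n}(\phi)-\Ex[\widetilde A_{h,n}(\phi)]\big)=(2\pi)^{-d}H_{h,2}^{-1}Q_n(h).
\end{equation}
Put $\tau^2=(2\pi)^{3d}(\Omega_1+\Omega_2)$.

\begin{lemma} \label{lem:cov}
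Let Assumptions \ref{as:window} and \ref{as:cum} (for $\ell=4$) hold. For all $g,\tilde g\in\mathcal G$,
\[
\lim_{n\to\infty}\Ex[Q_n(g)Q_n(\tilde g)]=\tau^2\int g^2\tilde g^2 .
\]
\end{lemma}

\begin{proof}
Use the variables $\xb_1,\xb_2$ in $Q_n(g)$ and $\xb_3,\xb_4$ in $Q_n(\tilde g)$, and apply (\ref{eq:moment}). Centering removes the pairing $\{1,2\},\{3,4\}$. The other two pairings contribute equally, because $K$ is even. Writing all points relative to $\xb_4$ and integrating over $\xb_4$, we get
\begin{equation} \label{eq:cov}
\begin{aligned}
\Ex[Q_n(g)Q_n(\tilde g)]
&=2\iiint K(\tb+\ubb-\vbb)K(\tb)\,w_n(\tb+\ubb,\vbb,\tb)\,d\tb\,\kappa_{2,\red}(d\ubb)\kappa_{2,\red}(d\vbb)\\
&\quad+\int K(\sbb_1-\sbb_2)K(\sbb_3)\,w_n(\sbb_1,\sbb_2,\sbb_3)\,\kappa_{4,\red}(d\sbb),
\end{aligned}
\end{equation}
where
\[
w_n(\sbb_1,\sbb_2,\sbb_3)=\int_U g(\zb+\sbb_1/\aB)\,g(\zb+\sbb_2/\aB)\,\tilde g(\zb+\sbb_3/\aB)\,\tilde g(\zb)\,d\zb .
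\]
The functions $w_n$ are uniformly bounded. They converge pointwise to $\int g^2\tilde g^2$, by continuity of translation in $L^1$. Moreover, the reduced measures are finite, $K$ is bounded, and $\int|K(\tb+\sbb)K(\tb)|d\tb\le\|K\|_2^2$ for every $\sbb$. Dominated convergence therefore applies to both terms of (\ref{eq:cov}), and it remains to evaluate them with $w_n$ replaced by one.

By Plancherel's theorem, $\int K(\tb+\sbb)K(\tb)d\tb=(2\pi)^d\int\phi_e(\ob)^2e^{i\sbb^\top\ob}d\ob$. As $f$ is even, the first term becomes
\[
2(2\pi)^{3d}\int\phi_e^2f^2=(2\pi)^{3d}\Omega_1 .
\]
By Fubini's theorem, the second becomes
\[
(2\pi)^{3d}\iint\phi_e(\ob_1)\phi_e(\ob_2)f_4(\ob_1,-\ob_1,\ob_2)\,d\ob_1d\ob_2=(2\pi)^{3d}\Omega_2 .
\]
The last equality holds because $f_4(\ob_1,-\ob_1,\ob_2)$ is even in each of $\ob_1$ and $\ob_2$, by the symmetry of $\kappa_4$ under $\xb_1\leftrightarrow\xb_2$ and $\xb_3\leftrightarrow\xb_4$.
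\end{proof}

Taking $g=\tilde g=h$ shows that the variance of (\ref{eq:AQ}) tends to $(2\pi)^{-2d}H_{h,2}^{-2}\tau^2H_{h,4}=\sigma^2$. Lemma \ref{lem:feasible} with $p=2$ now gives (ii). \hfill$\Box$

\subsection{Proof of the central limit theorem}

\begin{lemma} \label{lem:four}
Let Assumption \ref{as:cum} hold for $\ell=8$. There is a constant $C$ such that
\[
\Ex[Q_n(h1_S)^4]\le C|S|^2
\]
for every box $S\subset U$ and every $n$ with $|S||D_n|\ge1$.
\end{lemma}

\begin{proof}
Put $W=\aB\cdot S$, so that $|W|=|S||D_n|\ge1$. Call $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, $\{7,8\}$ the \emph{rows}, and let $i'$ be the other index in the row of $i$. Expand the fourth power and apply (\ref{eq:moment}). Because of the centering, a partition in which exactly $k\ge1$ blocks are rows receives the coefficient $(1-1)^k=0$. Hence
\begin{equation} \label{eq:four}
|D_n|^2\,\Ex[Q_n(h1_S)^4]\le\|h\|_\infty^8\sum_P\int_{W^8}\prod_{j=1}^4|K(\xb_{2j-1}-\xb_{2j})|\prod_{B\in P}|\kappa_{\#B}|(d\xb_B),
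\end{equation}
where $P$ runs over the partitions of $\{1,\dots,8\}$ in which no block is a singleton or a row.

Such a partition has at most four blocks. We mark some blocks of size two, no two of them meeting the same row, so that at most two blocks remain unmarked. If $P$ has one or two blocks, mark none. If it has three, one of them has size two, and we mark it. If it has four, all have size two. Mark any block $\{i,j\}$, and mark one of the other three that contains neither $i'$ nor $j'$.

For a marked block $\{i,j\}$, the indices $i$ and $j$ lie in different rows, and $i'$ and $j'$ lie in unmarked blocks. By the Cauchy--Schwarz inequality and (\ref{eq:marginal}),
\[
\int|K(\xb_i-\xb_{i'})|\,|K(\xb_j-\xb_{j'})|\,|\kappa_2|(d\xb_i\,d\xb_j)\le C\|K\|_2^2
\]
uniformly in $\xb_{i'}$ and $\xb_{j'}$. Integrate out the marked blocks in this way, and bound any remaining kernels by $\|K\|_\infty$. By (\ref{eq:marginal}), each unmarked block then contributes at most $C|W|$. Every term in (\ref{eq:four}) is thus at most $C|W|^2$.
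\end{proof}

We now show that $Q_n(h)\Dcon\mathcal N(0,\tau^2H_{h,4})$. Fix $t\in\R$ and an integer $m\ge2$. From here on, $C$ may depend on $t$ but not on $m$. Define
\[
S_j=\Big\{\zb\in U:\ \frac{j-1}{m}\le z_1+\frac12\le\frac jm-\frac1{m^2}\Big\},\qquad
Y_{n,j}=Q_n(h1_{S_j}),\qquad v_j=\tau^2\int_{S_j}h^4
\]
for $j=1,\dots,m$. Each slab $S_j$ has volume at most $1/m$, and the part of $U$ outside the slabs has volume $1/m$.

\vspace{0.5em}
\noindent\textit{Additivity}. By Lemma \ref{lem:cov}, both $\Ex[Y_{n,j}^2]$ and $\Ex[Q_n(h)Y_{n,j}]$ tend to $v_j$, while $\Ex[Y_{n,j}Y_{n,k}]\to0$ for $j\ne k$. Therefore
\begin{equation} \label{eq:add}
\lim_{n\to\infty}\Ex\Big[\Big(Q_n(h)-\sum_{j=1}^mY_{n,j}\Big)^2\Big]=\tau^2H_{h,4}-\sum_{j=1}^mv_j\le\frac Cm .
\end{equation}

\vspace{0.5em}
\noindent\textit{Independence}. The variable $Y_{n,j}$ is determined by $X$ in the box $\aB\cdot S_j$. The variables $Y_{n,1},\dots,Y_{n,j-1}$ are determined by $X$ in the smallest box containing $\aB\cdot S_1,\dots,\aB\cdot S_{j-1}$. These two boxes lie in $D_n$ at distance $A_1/m^2$. Applying (\ref{eq:VR}) for $j=m,\dots,2$ and using Assumption \ref{as:mix}, we get
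\begin{equation} \label{eq:indep}
\Big|\Ex e^{it\sum_jY_{n,j}}-\prod_{j=1}^m\Ex e^{itY_{n,j}}\Big|\le16m\,\alpha_{|D_n|,|D_n|}(A_1/m^2)\to0,\qquad n\to\infty .
\end{equation}

\vspace{0.5em}
\noindent\textit{Normal approximation}. For large $n$, Lemma \ref{lem:four} gives $\Ex|Y_{n,j}|^3\le(\Ex Y_{n,j}^4)^{3/4}\le Cm^{-3/2}$. Also $\Ex Y_{n,j}=0$, $\Ex Y_{n,j}^2\to v_j$, and $0\le v_j\le C/m$. By Taylor's formula, both $\Ex e^{itY_{n,j}}$ and $e^{-t^2v_j/2}$ are within $Cm^{-3/2}$ of $1-t^2v_j/2$ for large $n$. Both have modulus at most one, so
\begin{equation} \label{eq:taylor}
\limsup_{n\to\infty}\Big|\prod_{j=1}^m\Ex e^{itY_{n,j}}-\prod_{j=1}^me^{-t^2v_j/2}\Big|\le Cm^{-1/2}.
\end{equation}

Together, (\ref{eq:add})--(\ref{eq:taylor}) yield
\[
\limsup_{n\to\infty}\big|\Ex e^{itQ_n(h)}-e^{-t^2\tau^2H_{h,4}/2}\big|\le Cm^{-1/2}.
\]
The left side does not depend on $m$, so it is zero. By L\'evy's continuity theorem, (\ref{eq:AQ}) converges in distribution to $\mathcal N(0,\sigma^2)$. Lemma \ref{lem:feasible} with $p=2$ gives the first assertion of (iii). For $d\le3$, the bias in (i) is $o(|D_n|^{-1/2})$, which gives the second. \hfill$\Box$

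\section{Proof of Theorem \ref{thm:counter}} \label{app:counter}

Write $L=|D_n|$ and $\psi_k(\xi)=H_{h,k}^{-1}\int h(z)^ke^{-iz\xi}dz$. By (\ref{eq:Jhat}),
\[
\widehat J_{h,n}(\omega)=a_n\int h_n(x)\{e^{-ix\omega}-\psi_1(L\omega)\}M(dx).
\]
For a Poisson process, $\Ex|M(u)|^2=\lambda\|u\|_2^2$ and $f=\lambda/(2\pi)$. Hence
\[
\Ex|\widehat J_{h,n}(\omega)|^2-f(\omega)=\frac{\lambda}{2\pi}\big\{|\psi_1|^2-2\Real(\psi_2\overline{\psi_1})\big\}(L\omega).
\]
Integrate over $[-1,1]$ and substitute $\xi=L\omega$. Since $\psi_1,\psi_2\in L^2(\R)$, Plancherel's theorem gives
\begin{align*}
L\big(\Ex[\widehat A_{h,n}(\phi)]-A(\phi)\big)
&=\frac{\lambda}{2\pi}\int_{-L}^{L}\big\{|\psi_1|^2-2\Real(\psi_2\overline{\psi_1})\big\}(\xi)\,d\xi\\
&\to\lambda\left(\frac{H_{h,2}}{H_{h,1}^2}-\frac{2H_{h,3}}{H_{h,1}H_{h,2}}\right).
\end{align*}
By the Cauchy--Schwarz inequality, $H_{h,2}^2\le H_{h,1}H_{h,3}$. The limit is therefore at most $-\lambda H_{h,2}/H_{h,1}^2<0$. \hfill$\Box$

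\end{document}
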